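# Near-Optimal Determinantal Scheduling for the Worst-Off Client in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware client scheduling is meant to protect the worst-off clients in federated learning, but it is not known how much participation it can save. We answer this question, up to logarithmic factors, for minimizing the largest of $N$ smooth non-convex client losses. We describe a population by how well its losses can be approximated by combinations of $r$ unknown functions, for every $r$. For every such profile we determine the optimal number of client queries. The upper bound is attained by Verified Determinantal Client Scheduling (VDCS), a deterministic method that grows its cohorts by greedy MAP steps on learned kernels. It has no bias floor and uses the same order of rounds as full participation. The lower bound holds for all randomized algorithms. If full participation takes $T$ rounds, then $k\le T$ hidden client types reduce the cost from $NT$ to $\tilde\Theta(Nk+kT)$. Approximate structure helps much less. Hessian similarity enters only through its square root, and a rank-$r$ approximation is useless unless its relative error is below about $1/\sqrt r$.

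## 1 Introduction

In federated learning (FL), a server trains one model on the data of $N$ clients and can contact only a few of them in most rounds. When the data are heterogeneous, a model with small average loss may serve some clients badly. Agnostic FL (Mohri et al., 2019) therefore minimizes the loss of the worst-off client,
$$F(w)=\max_{i\in[N]}f_i(w).\tag{1}$$
This objective fits poorly with partial participation, because any unscheduled client may have become the worst one.

Xu et al. (2026) proposed Adaptive Determinantal Client Scheduling (ADCS) to help the worst-off clients. Every $R$ rounds, ADCS contacts all clients and rebuilds the kernel of a determinantal point process (DPP). In between, it schedules the cohort found by greedy maximum a posteriori (MAP) inference. Its gain for the worst-off client is shown by experiments. Its convergence bound concerns the average loss and contains a bias term that does not vanish.

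This leaves the main questions open. Can a small, diverse cohort provably stand in for the whole population in (1)? How large must the cohort be, and how often must everyone be contacted? Could a different scheduler do better?

We answer these questions with the following contributions. Here $L$ is the smoothness of the losses, $\Delta$ the initial gap, $\epsilon$ the target stationarity, and $T=L\Delta/\epsilon^2$.

- We define from the diversity profile of the population a cohort size $m^\star$ and a number of full polls $P^\star$. We propose VDCS, which finds an $\epsilon$-stationary point of (1) in $10T$ rounds with $O((m^\star T+NP^\star)\log^3N)$ client queries. It is not told how the clients are related.
- We prove that, for every profile, every randomized algorithm needs $\Omega((m^\star T+NP^\star)/\log^{1/4}N)$ queries. Greedy determinantal selection is thus optimal up to logarithmic factors.
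- We show that the worst-off client is much harder to serve than the average. If the client Hessians differ by at most $\delta$, the average loss needs $O(N+T+\sqrt N(\delta/L)T)$ queries (Tyurin et al., 2022). The worst-off loss needs $\tilde\Theta(N+T+N\sqrt{\delta/L}\,T)$.

## 2 Related Work

**Client scheduling in FL.** Clients have been selected by their losses (Cho et al., 2022), by submodular coverage (Balakrishnan et al., 2022), and by DPPs (Xu et al., 2026). The guarantees in these works concern the average loss. From ADCS we take the periodic full poll, the kernel learned during training, and greedy MAP selection.

**Minimizing the largest loss.** Trust-region and prox-linear methods solve (1) with $O(T)$ evaluations of all $N$ losses and gradients (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019), which is $O(NT)$ queries. Deng et al. (2020) allow client sampling, with a worse dependence on $\epsilon$. Carmon et al. (2021) give upper and lower bounds for convex losses. These bounds do not exploit redundancy among clients.

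**Redundancy among clients.** For the average loss, the optimal cost without structure is $\Theta(N+\sqrt N\,T)$ (Fang et al., 2018; Peng et al., 2026). Known clusters and similar Hessians reduce the cost of variance reduction (Allen-Zhu et al., 2016; Tyurin et al., 2022). The closest algorithm to ours is that of Jadbabaie et al. (2022), which learns weights that reconstruct client gradients from a few others. It treats strongly convex average losses that are smooth in the data, under a conditioning assumption. We know of no earlier characterization of the cost of (1) under client redundancy.

**Techniques.** Our cohort update is the pivoting rule of cross approximation and empirical interpolation (Bebendorf, 2000; Barrault et al., 2004). Theorem 1 adapts the determinant argument of DeVore et al. (2013). The dyadic schedule resembles nested variance reduction (Zhou et al., 2018). The factor $\sqrt r$, and its realization by nearly orthogonal vectors, appear in misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). The lower bound uses a chain of hidden directions (Carmon et al., 2020) whose links belong to hidden clients (see, e.g., Wang, 2026). The new ingredients are the verification scheme, which turns each failed epoch into one MAP step, and the gate in the hard instance, which produces the square root of $\delta/L$.

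## 3 Preliminaries

### 3.1 FL System

There are $N\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. A function is *$\delta$-smooth* if its gradient is $\delta$-Lipschitz. A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. A *round* is a batch of queries, and a *poll* queries all clients at one model. Server computation is not charged.

The losses are $L$-smooth, and the initial model satisfies $F(w^{(0)})-\inf F\le\Delta$. We assume $T=L\Delta/\epsilon^2\ge16$. A model $w$ is *$\epsilon$-stationary* if some probability vector $p$ satisfies
$$\Big\|\sum_ip_i\nabla f_i(w)\Big\|\le\epsilon,\qquad F(w)-\sum_ip_if_i(w)\le\epsilon^2/L.\tag{2}$$
That is, a mixture of nearly worst-off clients has a small gradient.

Let $A_w(v)\in\mathbb R^N$ have entries $f_i(w)+\langle\nabla f_i(w),v-w\rangle$, and let $\max A_w(v)$ be its largest entry. Condition (2) is equivalent to the usual prox-linear criterion, up to constants and one poll. Indeed, let $w^+$ minimize $\max A_w(v)+\frac L2\|v-w\|^2$. Under (2) the minimum is at least $F(w)-3\epsilon^2/(2L)$, so $L\|w^+-w\|\le\sqrt3\epsilon$. Conversely, if $L\|w^+-w\|\le\epsilon/2$, the multiplier of this subproblem satisfies (2) at $w^+$.

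Set $\rho=\epsilon/L$ and $\eta=\epsilon^2/L$. By the minimax theorem,
$$\gamma(w):=F(w)-\min_{\|v-w\|\le\rho}\max A_w(v)=\min_p\Big\{F(w)-\sum_ip_if_i(w)+\rho\Big\|\sum_ip_i\nabla f_i(w)\Big\|\Big\}.\tag{3}$$
Hence $\gamma(w)\le\eta$ implies (2), and one poll suffices to test it.

### 3.2 Diversity Modeling

A *diversity profile* is a sequence $L=\delta_0\ge\delta_1\ge\dots\ge\delta_N=0$.

**Assumption 1 (Diversity profile).** For each $r\in\{0,\dots,N\}$ there are differentiable functions $\varphi_1,\dots,\varphi_r$ and coefficients $a_{ik}$ such that $f_i-\sum_{k=1}^ra_{ik}\varphi_k$ is $\delta_r$-smooth for every client $i$.

The functions and coefficients may depend on $r$, and the server knows none of them. Every $L$-smooth population satisfies the assumption with $\delta_r=L$ for $r<N$. Hessian similarity bounds $\delta_1$, and $k$ clusters of clients with similar Hessians bound $\delta_k$. If every client distribution is a mixture of $k$ common distributions, as under label skew with $k$ classes, then $\delta_k=0$.

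Define
$$\lambda_r=\Big(\min_{0\le s\le r}\frac{\sqrt{s+1}\,\delta_s}{L}\Big)^{1/2},$$
so that $1=\lambda_0\ge\dots\ge\lambda_N=0$. Our bounds are stated in terms of
$$m^\star=\max_{1\le r\le N}r\lambda_{r-1},\qquad P^\star=1+\min_{0\le r\le N}(r+\lambda_rT),\qquad Q^\star=m^\star T+NP^\star.\tag{4}$$
The notation $\tilde\Theta$ hides only powers of $\log N$.

A DPP with kernel $K\succeq0$ gives a set $S$ probability proportional to the principal minor $\det K_S$ (Kulesza and Taskar, 2012). A *greedy MAP step* adds to $S$ a client $i$ that maximizes $\det K_{S\cup\{i\}}$.

## 4 Verified Determinantal Client Scheduling

VDCS uses the scheduled clients to predict the losses and gradients of all clients. It then descends on the largest predicted loss. Diversity decides who is scheduled, and the losses decide the step.

### 4.1 Kernel Design

Training runs in epochs of $R=2^J\le N$ steps. For each *level* $j\in\{0,\dots,J-1\}$, the server keeps a cohort $S_j$ and a matrix $Y_j\in\mathbb R^{N\times|S_j|}$, both initially empty. The kernel of the level is $K_j=Y_jY_j^\top$. The square submatrix $Y_j[S_j]$ with rows in $S_j$ will always be invertible. Define
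$$W_jy=Y_j\,Y_j[S_j]^{-1}\,y[S_j],$$
with $W_j=0$ if $S_j$ is empty. This predicts $y\in\mathbb R^N$ from its entries in $S_j$, and is exact on those entries.

Let $w_0,\dots,w_R$ be the models of an epoch, and write $A_s=A_{w_s}$. For $1\le s<R$, let $2^{j(s)}$ be the largest power of two dividing $s$, and put $s^-=s-2^{j(s)}$. The server forms the affine maps
$$\hat A_0=A_0,\qquad\hat A_s=\hat A_{s^-}+W_{j(s)}(A_s-A_{s^-}).\tag{5}$$
Step $s$ thus queries only $S_{j(s)}$, at the two models $w_s$ and $w_{s^-}$.

The *ancestors* of $s$ are the nonzero terms of $s,s^-,(s^-)^-,\dots$. There are at most $J$ of them, and each ancestor $t$ satisfies $t\le s<t+2^{j(t)}$. Unrolling (5) gives
$$A_s-\hat A_s=\sum_{t\text{ ancestor of }s}(I-W_{j(t)})(A_t-A_{t^-}).\tag{6}$$

### 4.2 MAP Inference

To *update level $j$* with a vector $y\ne W_jy$, the server appends $y$ as a column of $Y_j$. This adds $yy^\top$ to $K_j$. It then performs one greedy MAP step on $S_j$.

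By the Schur complement formula, adding the column $y$ and the row $i$ multiplies $|\det Y_j[S_j]|$ by $|(y-W_jy)_i|$. Also $\det(K_j)_{S_j}=(\det Y_j[S_j])^2$. The MAP step therefore picks the worst-predicted client, and
$$|\det Y_j[S_j]|\ \text{ is multiplied by }\ \|y-W_jy\|_\infty.\tag{7}$$

### 4.3 Overall VDCS Algorithm

Call an interval $[a,b]$ of steps *slow* if $F(w_b)>F(w_a)-(b-a)\eta/4$. At least one half of a slow interval is slow.

**Algorithm 1: VDCS.** The inputs are $w^{(0)}$, $L$, $\epsilon$ and $R$. Set $w_0=w^{(0)}$ and repeat the following epoch.

1. Poll at $w_0$.
2. For $s=0,\dots,R-1$, form $\hat A_s$ by (5), and let $w_{s+1}$ minimize $\max\hat A_s(v)$ over $\|v-w_s\|\le\rho$.
3. Poll at $w_R$. If $[0,R]$ is not slow, *accept* the epoch and start the next one from $w_R$.
4. Otherwise, repeatedly poll at the midpoint and pass to a slow half, until a slow interval $[s,s+1]$ is reached.
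5. If $\gamma(w_s)\le\eta$, output $w_s$ and stop.
6. Otherwise, find an ancestor $t$ of $s$ and a point $v$ with $\|v-w_s\|\le\rho$ such that
$$y=A_t(v)-A_{t^-}(v)\quad\text{satisfies}\quad\|y-W_{j(t)}y\|_\infty>\frac{\eta}{8J}.\tag{8}$$
Update level $j(t)$ with $y$, and start the next epoch from the same $w_0$.

**Lemma 1.** Line 6 can always be carried out, and it needs no further queries.

*Proof.* Let $v^*$ attain the first minimum in (3) at $w_s$. Suppose $\|A_s(v)-\hat A_s(v)\|_\infty\le\eta/8$ for both $v=v^*$ and $v=w_{s+1}$. Smoothness and the choice of $w_{s+1}$ give
$$F(w_{s+1})\le\max A_s(w_{s+1})+\tfrac\eta2\le\max\hat A_s(v^*)+\tfrac{5\eta}8\le\max A_s(v^*)+\tfrac{3\eta}4<F(w_s)-\tfrac\eta4.$$
This contradicts slowness, so the error exceeds $\eta/8$ at one of the two points. In particular $s\ge1$, and one of the at most $J$ terms in (6) satisfies (8).

The ancestors of $s$, together with $0$, are the left endpoints of the dyadic intervals containing $[s,s+1]$. All of them were polled in lines 1 and 4. ∎

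## 5 FL Convergence under VDCS

Let $\Lambda=\lceil\log_2(10N^4)\rceil$ and $\kappa=8\Lambda^{3/4}$. Then $J\le\Lambda$. Since $\Lambda\ge8$, also $\kappa\le\Lambda^2$.

### 5.1 Cohort Size of VDCS

Each update adds one client to one cohort. A bound on the cohort sizes therefore also bounds the number of failed epochs.

**Theorem 1 (Cohort bound).** Under Assumption 1, the following hold at all times and for every level $j$.

(a) If $\kappa2^j\lambda_r\le1$, then $|S_j|\le\Lambda r$.

(b) $|S_j|\le\kappa\Lambda2^jm^\star$.

*Proof.* By (7) and (8), the cohort determinant is a product of large pivots. A large matrix that is close to low rank cannot have such a determinant. Appendix A gives the details. ∎

We remark that no cluster separation, incoherence or conditioning is assumed, and that exact MAP inference is not needed.

### 5.2 FL Convergence Bound

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds. Let $R$ be the largest power of two not exceeding $\max\{1,\min\{N,T/(\Lambda^2P^\star)\}\}$. Then VDCS outputs an $\epsilon$-stationary point after at most $10T$ rounds and $O(Q^\star\log^3N)$ queries.

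The proof is in Appendix B. The profile and $\Delta$ enter only through $R$, and every output is certified by a poll. The server can therefore run all $\lfloor\log_2N\rfloor+1$ values of $R$ side by side, one query each in turn. The resulting method knows only $L$ and $\epsilon$, and uses $O(Q^\star\log^4N)$ queries for every valid profile simultaneously.

### 5.3 Optimality of VDCS

**Theorem 3 (Lower bound).** Fix any $N\ge2$, any diversity profile, and any $\Delta,\epsilon$ with $T\ge16$. Consider a randomized algorithm that knows these parameters, chooses clients and models adaptively, and makes at most $Q$ queries. Suppose it outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance, in every dimension, that satisfies Assumption 1 and has initial gap at most $\Delta$. Then
$$Q\ge c_0\,Q^\star/(\ln2N)^{1/4}$$
for an absolute constant $c_0>0$.

*Proof.* The hard instance is a sequence of long corridors separated by gates. At each gate, one hidden client has a loss higher than the others by order $\eta$, and only a step that helps this client opens the gate. Curvature $\delta$ can create this excess over a distance of order $\sqrt{\eta/\delta}$. Each corridor has slope of order $\epsilon$, so about $\sqrt{\delta/L}\,T$ gates fit into the gap $\Delta$. Every gate forces a search through the clients. Appendix C gives the full proof. ∎

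**Corollary 1.** The optimal number of queries for (1) is $\tilde\Theta(Q^\star)$. In particular:

| Profile, for $r<N$ | Optimal queries, up to powers of $\log N$ |
|---|---|
| $\delta_r\ge L/\sqrt{r+1}$ | $NT$ |
| $\delta_r=\delta$ for $r\ge1$ | $N+T+N\sqrt{\delta/L}\,T$ |
| $\delta_r=L$ for $r<k$, then $0$ | $N\min\{k,T\}+kT$ |
| $\delta_r=L$ for $r<k$, then $\delta$ | $N\min\{k,T\}+kT+N\min\{1,k^{1/4}\sqrt{\delta/L}\}\,T$ |
| $\delta_r=L(r+1)^{-\alpha}$ | $NT^{1/(1+\beta)}+N^{\max\{1-\beta,0\}}T$ |

Here $1\le k<N$ and $\beta=\max\{2\alpha-1,0\}/4$.

The last row has two thresholds. For $\alpha\le1/2$, no scheduler improves on full participation by more than a logarithmic factor. For $\alpha\ge5/2$, polylogarithmically many clients per round suffice on average as $\epsilon\to0$. The hard instances for the second row consist of one common loss plus $\delta$-smooth remainders, so that row also holds under ordinary Hessian similarity.

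The next corollary identifies the term $NP^\star$ as the price of learning the kernels.

**Corollary 2.** If the coefficients $a_{ik}$ of Assumption 1 are given to the server, the optimal number of queries is $\tilde\Theta(m^\star T+N)$.

Both corollaries are proved in Appendix D.

## 6 Conclusion

We have determined, for every diversity profile, how much participation the worst-off objective requires. About $m^\star$ clients per round and $P^\star$ full polls suffice when cohorts are grown by greedy MAP steps and checked by polls. No randomized scheduler can make substantially fewer queries.

The bounds differ by a factor $O(\log^{13/4}N)$. They concern exact local losses and gradients, and the lower bound uses high dimension. VDCS stores a prediction for every client and solves a convex problem in each round, and we have not evaluated it experimentally. Stochastic local updates remain open.

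## A Proof of Theorem 1

**Step 1: The columns are close to low rank.** Consider a column $y=A_t(v)-A_{t^-}(v)$ added at level $j$. Steps have length at most $\rho$, and $t\le s<t+2^j$. Hence
$$\|v-w_t\|\le2^j\rho,\qquad\|v-w_{t^-}\|\le2^{j+1}\rho.$$
For a differentiable function $g$, let $\mathcal L(g)$ be its tangent at $w_t$ minus its tangent at $w_{t^-}$, evaluated at $v$. The map $\mathcal L$ is linear, and $y_i=\mathcal L(f_i)$. If $g$ is $\delta$-smooth, comparing both tangents with $g(v)$ gives $|\mathcal L(g)|\le\frac52 4^j\rho^2\delta$.

Divide all columns of $Y_j$ by $\frac52 4^j\rho^2$. This changes neither $W_j$ nor the clients selected. By Assumption 1, for each $r$, every column is now within $\delta_r$ in the maximum norm of the column space of the $r$-th coefficient matrix $(a_{ik})$. The case $r=0$ says that all entries are at most $L$ in absolute value.

By (8) and $\eta=L\rho^2$, each pivot in (7) now exceeds
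$$\theta_j=\frac{L}{20J4^j}.$$

**Step 2: Bounding the determinant.** Suppose $S_j$ has just reached size $m\ge1$, and let $Z=Y_j[S_j]$. Let $k\le m/2$. Every singular value of $Z$ is at most $mL$.

The matrix $Z$ is within $m\delta_k$ in Frobenius norm of a matrix of rank at most $k$. By the Eckart–Young theorem, the squares of its $m-k$ smallest singular values sum to at most $m^2\delta_k^2$. Their mean is thus at most $2m\delta_k^2$. The AM–GM inequality and (7) give
$$\theta_j^m<|\det Z|\le(mL)^k\big(\sqrt{2m}\,\delta_k\big)^{m-k}.\tag{9}$$

**Step 3: Proof of (a).** Choose $k\le r$ with $\sqrt{k+1}\,\delta_k=L\lambda_r^2$. Since $\lambda_r<1$, we have $k\ge1$. Suppose the cohort reaches size $m=\Lambda k$, which requires $m\le N$. Then
$$\sqrt{2m}\,\delta_k\le\sqrt{2\Lambda}\,L\lambda_r^2\le\frac{\sqrt2\,L}{64\Lambda4^j}\le\frac{\theta_j}2.$$
So (9) implies $2^m<(2mL/\theta_j)^k$. But $2^j\le N/2$ and $J\le N$, so
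$$2mL/\theta_j=40mJ4^j\le10N^4\le2^\Lambda.$$
This gives $2^m<2^{\Lambda k}$, a contradiction. Hence $|S_j|<\Lambda k\le\Lambda r$.

**Step 4: Proof of (b).** Let $r$ be the least index with $\kappa2^j\lambda_r\le1$. Then $1\le r\le N$ and $\kappa2^j\lambda_{r-1}>1$. Therefore $r<\kappa2^jr\lambda_{r-1}\le\kappa2^jm^\star$, and (a) applies. ∎

## B Proof of Theorem 2

An accepted epoch lowers $F$ by at least $R\eta/4$, and the other epochs leave $w_0$ unchanged. So at most $4T/R$ epochs are accepted.

Every other epoch either stops or adds a client to a cohort. We claim that there are at most $T/R$ such epochs. If $R=1$, there are no levels, so there is at most one.

If $R\ge2$, then $\Lambda^2P^\star\le T/R$. Let $r$ attain the minimum in the definition of $P^\star$. For every level $j$,
$$\kappa2^j\lambda_r\le\Lambda^2R\lambda_r\le\lambda_rT/P^\star\le1.$$
By Theorem 1(a), the number of epochs not accepted is at most $J\Lambda r+1\le\Lambda^2P^\star\le T/R$. This proves the claim.

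The algorithm therefore stops within $5T/R$ epochs, and its output is $\epsilon$-stationary by (3). An epoch has $R-1$ cohort rounds and at most $J+2$ polls. Since $R+J+1\le2R$, there are at most $10T$ rounds.

In one epoch, level $j$ is scheduled $R/2^{j+1}$ times, at a cost of $2|S_j|$ queries each time. By Theorem 1(b), an epoch costs at most $J\kappa\Lambda m^\star R+(J+2)N$ queries. The total is at most
$$5J\kappa\Lambda\,m^\star T+5(J+2)\,NT/R.\tag{10}$$
The choice of $R$ gives $NT/R\le2T+2\Lambda^2NP^\star$. Since $m^\star\ge1$, the bound (10) is $O(\Lambda^3Q^\star)$. ∎

## C Proof of Theorem 3

**Step 1: The instance.** Fix a $C^\infty$ radial function $\psi$ with values in $[0,1]$ that is nonincreasing in the radius, equals $1$ for $\|v\|\le1/4$, and equals $0$ for $\|v\|\ge1/2$. We use the same radial shape in every dimension, so its first two derivatives are bounded by absolute constants. Note that $-\nabla\psi(v)$ is a nonnegative multiple of $v$.

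Fix also an odd $C^\infty$ function $\chi$ with $0\le\chi'\le1$, with $\chi(s)=s$ on $[-1,1]$, and with $\chi'=0$ outside $[-2,2]$. Then $|\chi|\le2$ and $|s-\chi(s)|\le|s|$.

Take integers $1\le n\le N$ and $M\ge1$, and a length $\ell\ge1$. Split the clients into $n$ fixed nonempty groups, and let $g(i)$ be the group of client $i$. The model is $(x,y)$, with $x=(x_1,\dots,x_M)$, $x_j\in\mathbb R^D$ and $y\in\mathbb R^n$. The initial model is $0$.

Independently for each $j\in[M]$, draw a uniform coordinate vector $u_j\in\mathbb R^D$ and a uniform group $z_j\in[n]$. Write $\bar x_j=x_j/\ell$ and $s_j=\langle u_j,x_j\rangle$. Define $\alpha_1=1$ and
$$\alpha_j=\psi(\bar x_{j-1}-u_{j-1})\ \ (j\ge2),\qquad h_j=\psi(\bar x_j/8)\,\big(4\ell+s_j-\chi(s_j)\big),$$
$$B_j=\psi(\bar x_1-u_1,\dots,\bar x_{j-1}-u_{j-1},\bar x_j),\qquad\pi_j=\psi(y-e_{z_j}).$$
Here $B_j$ marks the location of gate $j$, and $\pi_j$ says whether the gate is open. Clients in group $g$ have the loss
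$$f_g=\Phi-y_g+5\sum_{j:\,z_j=g}B_j,$$
$$\Phi=\frac{\|x\|^2}{2\ell}+\frac{\|y\|^2}2-\sum_j\alpha_jh_j-\sum_jB_j\pi_j\big(2+\chi(s_j)\big).$$

We have $0\le h_j\le8\ell$, and the first two derivatives of $h_j$ are $O(1)$. The functions $\alpha_j$ and $B_j$ have gradients $O(1/\ell)$ and Hessians $O(1/\ell^2)$. Each product $\alpha_jh_j$ involves at most two consecutive blocks of $x$.

At any point, at most one $B_j$ has a nonzero value or derivative. Indeed, if $B_j$ and $B_k$ both did, with $j<k$, then $\|\bar x_j\|<1/2$ and $\|\bar x_j-u_j\|<1/2$, which is impossible.

Hence there is an absolute constant $C\ge1$ with the following properties.

- Every $f_g$ is $C$-smooth.
- For any numbers $c_j$, the function $5\sum_jc_jB_j$ is $(C\max_j|c_j|/\ell^2)$-smooth.
- The terms of $\nabla f_g$ that contain a factor $\nabla B_j$ have total norm at most $C/\ell$.

From now on, let $\ell\ge\ell_0:=200C$. Since $F(0)\le5$ and $F\ge-8\ell M-5$, the initial gap is at most $9\ell M$.

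**Step 2: Stationary points lie beyond the last gate.** Let $c=1/100$. Suppose a probability vector $p$ on the groups satisfies
$$\Big\|\sum_gp_g\nabla f_g(x,y)\Big\|\le c,\qquad F(x,y)-\sum_gp_gf_g(x,y)\le c.\tag{11}$$
We claim that $\|\bar x_j-u_j\|\le1/4$ for all $j$. Suppose not, and let $j$ be the first index where this fails. Then $\alpha_k=1$ for $k\le j$.

Remove the $\nabla B$ terms from the $x$-part of the gradient in (11). What remains is a vector $V$ with $\|V\|\le2c$. Its blocks for $k\le j$ are
$$V_k=\bar x_k-\nabla h_k-B_k\pi_k\chi'(s_k)u_k+\beta_k(\bar x_k-u_k).$$
The last term comes from $-h_{k+1}\nabla\alpha_{k+1}$, with $\beta_M=0$. So $\beta_k\ge0$, and $\beta_k=0$ when $\|\bar x_k-u_k\|\ge1/2$.

For $k<j$ we have $s_k\ge3\ell/4>2$ and $\|\bar x_k\|\le2$. Thus $V_k=(1+\beta_k)(\bar x_k-u_k)$.

If $\|\bar x_j\|>2$, then $B_j=\beta_j=0$ and $\langle\nabla h_j,\bar x_j\rangle\le\|\bar x_j\|$. This gives $\|V_j\|\ge\|\bar x_j\|-1>1$, which is impossible. So $\|\bar x_j\|\le2$, and
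$$V_j=(1+\beta_j)(\bar x_j-u_j)+\chi'(s_j)(1-B_j\pi_j)\,u_j.$$
The first term has norm above $1/4$, so the second is nonzero. Therefore
$$|s_j|\le2\qquad\text{and}\qquad B_j\pi_j<1.\tag{12}$$

The component of $\bar x_j$ along $u_j$ has norm at most $2/\ell\le c$. Its component orthogonal to $u_j$ has norm at most $\|V_j\|$. The argument of $\psi$ in $B_j$ thus has norm at most $\|V\|+c\le3c$. Hence $B_j=1$, and all other $B_k$ vanish.

Write $z=z_j$. The $y$-part of the gradient in (11) is now
$$y-p+\beta(y-e_z),$$
where $\beta\ge0$, and $\beta=0$ unless $\|y-e_z\|<1/2$. In either case $\|y\|\le3/2$. So $f_z-f_g=5-y_z+y_g\ge2$ for all $g\ne z$.

The second condition in (11) then gives $\|p-e_z\|\le2(1-p_z)\le c$. The first condition gives $(1+\beta)\|y-e_z\|\le2c$. Thus $\pi_j=1$, which contradicts (12). This proves the claim.

**Step 3: Passing the gates takes $\Omega(nM)$ queries.** We show that for large $D$, an algorithm with $Q\le nM/16$ queries finds a point satisfying (11) with probability at most $3/5$. We may fix its random seed.

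We run the algorithm against a simulated oracle that has a current *stage* $j$, initially $1$. A query $(i,(x,y))$ *hits* if $g(i)=z_j$ or $\|y-e_{z_j}\|<1/2$. The oracle answers as follows.

- On a hit, it uses $f_{g(i)}$ with all summands of index above $j$ removed. It then moves to stage $j+1$.
- Otherwise, it also removes the summands containing $B_j$, and replaces $h_j$ by $4\ell\psi(\bar x_j/8)$.

The simulation ends if stage $M+1$ is reached. An answer to a hit depends only on $(u_k,z_k)_{k\le j}$. Any other answer depends only on $(u_k,z_k)_{k<j}$.

Call a point *safe* at stage $j$ if, for every $k\ge j$, either $\|\bar x_k\|\ge4$ or $|s_k|<1$. A safe point has $\|\bar x_k-u_k\|>1/2$ for all $k\ge j$. So $\alpha_k$ and $B_k$ vanish near it for all $k>j$, and by Step 2 it violates (11).

At a safe point, $h_j$ has the same value and gradient as its replacement. If the query does not hit, the removed $B_j$ summands have zero value and gradient. The simulated answer to a safe query is therefore the true answer.

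At stage $j$, the vectors $u_j,\dots,u_M$ are uniform and independent of the past. A vector of norm below $4\ell$ has at most $16\ell^2$ coordinates of absolute value at least $1$. So each query, and the output, is unsafe with probability at most $16\ell^2M/D$. Take $D\ge160\ell^2M(Q+1)$. The success probability on the true instance is then at most $1/10$ plus the probability that the simulation completes all $M$ stages.

Call a stage *fast* if it is completed within $n/8$ queries. When stage $j$ begins, $z_j$ is uniform and independent of the past. Until the hit, the answers do not depend on $z_j$. Each query hits for at most two values of $z_j$. So each stage is fast with probability at most $1/4$.

Completing all stages within $nM/16$ queries requires more than $M/2$ fast stages. By Markov's inequality, this has probability at most $1/2$. The success probability is thus at most $3/5$.

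**Step 4: Fitting the profile.** Let $q$ be either $n$ or $M+1$, with $q\le N$. Up to linear functions, every loss is a combination of $q$ common functions. These are the $n$ group losses in the first case, and $\Phi,B_1,\dots,B_M$ in the second.

We next approximate with $r$ functions, for $1\le r<q$. For $r\ge2$ there are unit vectors $b_1,\dots,b_n\in\mathbb R^{r-1}$ with
$$|\langle b_g,b_{g'}\rangle|\le2\sqrt{\ln(2N)/(r-1)}\qquad(g\ne g').$$
Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $1/(2N^2)$. For $r=1$, put $b_g=0$.

Use $\Phi$ and the $r-1$ coordinates of $5\sum_jB_jb_{z_j}$ as common functions, with coefficients $(1,b_g)$. The remainder of $f_g$ is
$$-y_g+5\sum_j\big(\mathbf 1\{z_j=g\}-\langle b_g,b_{z_j}\rangle\big)B_j.$$
By Step 1, its smoothness is at most $4C\ell^{-2}\sqrt{\ln(2N)/(r+1)}$.

Now rescale. With $a=100\epsilon$ and $b=L/C$, give client $i$ the loss
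$$w\mapsto(a^2/b)\,f_{g(i)}(bw/a).$$
This multiplies gradients by $a$ and smoothness constants by $b$. The new losses are $L$-smooth, and (2) for them implies (11) at $bw/a$.

Suppose $\lambda_{q-1}>0$, and take $\ell=\ell_0(\ln2N)^{1/4}/\lambda_{q-1}\ge\ell_0$. For $1\le r<q$, the rescaled remainder has smoothness at most $L\lambda_{q-1}^2/\sqrt{r+1}\le\delta_r$. For $r\ge q$ the remainder is linear. So Assumption 1 holds.

The initial gap is at most $9\ell Ma^2/b$. This is at most $\Delta$ provided that
$$\Gamma M\le\lambda_{q-1}T,\qquad\Gamma:=9\cdot10^4\,C\ell_0(\ln2N)^{1/4}.\tag{13}$$
By Step 3, condition (13) therefore implies $Q>nM/16$.

**Step 5: At least $N/6$ queries are needed.** In dimension one, draw a uniform client $z$ and an independent uniform sign $\sigma$. Let $f_i(w)=Lw^2/2$ for $i\ne z$, and
$$f_z(w)=Lw^2/2-3\sigma\epsilon w+16\eta.$$
These losses fit every profile, and the gap at $0$ is at most $16\eta\le\Delta$.

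If (2) holds, then $|Lw-3\sigma\epsilon p_z|\le\epsilon$, so $|w|\le4\epsilon/L$. Hence $f_z-f_i\ge4\eta$ for $i\ne z$, which forces $p_z\ge3/4$. It follows that $\sigma w>0$.

Until client $z$ is queried, the answers depend on neither $z$ nor $\sigma$. The success probability is thus at most $1/2+Q/N$, and so $Q\ge N/6$.

**Step 6: Choosing the parameters.** Let $n$ satisfy $m^\star=n\lambda_{n-1}$, and take $q=n$ and $M=\lfloor\lambda_{n-1}T/\Gamma\rfloor$. If $M\ge1$, then (13) holds and $Q>m^\star T/(32\Gamma)$. If $M=0$, then $m^\star T<\Gamma N\le6\Gamma Q$.

Next, let $r$ be the least index with $\lambda_rT<\Gamma r$. Then $1\le r\le N$ and $P^\star\le3\Gamma r$. If $r=1$, Step 5 gives $NP^\star\le18\Gamma Q$. If $r\ge2$, take $n=N$, $M=r-1$ and $q=r$. Condition (13) holds by the minimality of $r$, so $Q>Nr/32\ge NP^\star/(96\Gamma)$.

Adding the two bounds gives $Q^\star\le128\Gamma Q$. ∎

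## D Proofs of Corollaries 1 and 2

**Corollary 1.** The first statement combines Theorems 2 and 3. In the first row of the table, $\lambda_r=1$ for $r<N$. So $m^\star=N$ and $P^\star\le1+T$.

In the fourth row, $\lambda_r=1$ for $r<k$, and $\lambda_r=\lambda:=\min\{1,(k+1)^{1/4}\sqrt{\delta/L}\}$ for $k\le r<N$. Hence
$$m^\star=\max\{k,N\lambda\},\qquad\min\{k,T\}\le P^\star\le1+\min\{k,T\}+\lambda T.$$
The second and third rows are the cases $k=1$ and $\delta=0$.

In the last row, $\lambda_r=(r+1)^{-\beta}$ for $r<N$. So $m^\star=N^{\max\{1-\beta,0\}}$ and $P^\star=\Theta(\min\{N,T^{1/(1+\beta)}\})$. If $T^{1/(1+\beta)}>N$, then $NT^{1/(1+\beta)}\le N^{1-\beta}T\le m^\star T$. The minimum with $N$ can therefore be dropped. ∎

**Corollary 2.** For the lower bound, use Step 5 of Appendix C and the case $q=n$ of Step 6. In both, the coefficients do not depend on the hidden random choices, so revealing them changes nothing.

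For the upper bound, let $\mathcal Y$ be the set of vectors that, for every $r$, lie within $\delta_r$ in the maximum norm of the column space of the $r$-th coefficient matrix. Before training, update each level $j$ for as long as some $y\in\mathcal Y$ has $\|y-W_jy\|_\infty>\theta_j$. This uses no queries. Steps 2–4 of Appendix A apply unchanged, so Theorem 1 holds for the resulting cohorts.

By Step 1 of Appendix A, no vector satisfying (8) can now occur. By Lemma 1, line 6 is never reached, so every epoch but the last is accepted. Let $R$ be the largest power of two not exceeding $\min\{N,T\}$. There are then at most $5T/R$ epochs, and $NT/R\le2(N+T)$. The bound (10) becomes $O((m^\star T+N)\log^3N)$. ∎
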